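\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\grd}{\texttt{grd}}
\newcommand{\egrd}{\epsilon\texttt{-grd}}
\newcommand{\ucb}{\texttt{UCB}}

\begin{document}

\begin{center}
{\bf\LARGE Sign Violation and Sign Preservation\\[3pt] under Data Sharing: A Short Proof}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit A/B experiments in which two bandit algorithms learn from one pool of data. Li, Wang and Wang showed that such an experiment can favor the wrong algorithm when one of the two is greedy, and ranks them correctly when both are $\epsilon$-greedy or UCB algorithms with different exploration rates. We derive their four theorems on these two regimes from a single short argument. One application of Hoeffding's inequality summarizes all the reward noise in one random variable, and the regrets of all three algorithms are then bounded by counting pulls on each sample path. The argument requires less of the $\epsilon$-greedy exploration constant, and it covers the endpoint $\alpha=1$ of the UCB family, where a step of the original proof does not apply.
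\end{abstract}

\section{Introduction}

A platform that wants to replace its recommendation algorithm usually tests the candidate against the incumbent on randomly chosen users. Often both algorithms keep training on the same data during the test, so each profits from what the other has tried. The measured difference between them then need not match the global treatment effect (GTE), which compares each algorithm serving all users on its own. Brennan et al.~\cite{brennan} call the discrepancy symbiosis bias.

Li, Wang and Wang~\cite{lww} ask whether the experiment at least picks the right winner. Their main result, Theorems 1--4 of~\cite{lww}, answers this in a multi-armed bandit model. The greedy algorithm, which can have linear regret alone, has bounded regret next to an algorithm that explores, so the comparison can be reversed (``sign violation''). Two $\epsilon$-greedy or upper confidence bound (UCB) algorithms keep their order (``sign preservation'').

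The proof in~\cite{lww} contains five concentration arguments. One bounds the regret of greedy under a general condition, two verify that condition for $\epsilon$-greedy and UCB, and two adapt the regret analyses of Auer et al.~\cite{auer} to shared data. Yet the three algorithms choose arms by nearly the same rule. This suggests the question:
\begin{quote}
\emph{Can one concentration bound, applied once, account for all three algorithms and both regimes?}
\end{quote}

\subsection{Overview of results}

We show that it can, and prove Theorems 1--4 of~\cite{lww} in full. The only external result used is Hoeffding's inequality.

We define a random variable $Z$ that measures the worst estimation error over all arms and all sample sizes, and show that $\E[e^Z]<\infty$. A timestep is called \emph{starved} if the best arm has fewer than $4Z/\Delta^2$ samples, where $\Delta$ is the minimum gap. The rest relies on the fact that an algorithm cannot often pull an arm that has few samples, because each pull adds one. We use this fact three times, as Table~\ref{tab:plan} shows.

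\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Situation & Samples of the pulled arm & Consequence\\
\midrule
Suboptimal arm has the top index, not starved & $\le 72(w+Z)/\Delta^2$ & All regret upper bounds\\
UCB at a starved timestep $t\ge e^Z+1$ & $\le 144Z/\Delta^2$ & Few starved timesteps\\
UCB late in the run, some arm has few ($m$) samples & $\le 4m$ & UCB lower bound\\
\bottomrule
\end{tabular}
\caption{The three counting steps. Here $w$ is the width of the confidence bonus, which is zero for greedy choices.}\label{tab:plan}
\end{table}

The main saving is that $\epsilon$-greedy and UCB need no regret upper bounds of their own: the inequality that handles greedy handles them too. Bernstein's inequality, the triple sum in the UCB analysis, and the uniform confidence event over $[T/2,T]$ all disappear. The statements also improve slightly. The condition $C\ge 32K/\Delta^2$ suffices for $\epsilon$-greedy, and the regret of greedy next to UCB has an explicit bound that is uniform in the exploration parameter.

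\subsection{Related work}

\paragraph{Comparing bandit algorithms.}
The model and the four theorems are due to~\cite{lww}, whose proof is the only earlier one we know. We keep their distinction between two causes of a greedy mistake, a poorly estimated best arm and a poorly estimated chosen arm. We also keep their way of obtaining a lower bound, by subtracting one algorithm's regret from the total. Counting pulls by sample size is a standard device that they use as well. Meng et al.~\cite{meng} pursue a different goal, an experimental design with an unbiased estimator.

\paragraph{Free riding.}
Jung et al.~\cite{jung} showed earlier that an agent who observes an exploring agent can achieve constant regret. In their model the explorer ignores the free rider's data, and the free rider uses policies other than the plain greedy rule. They also prove, by an induction over the arms, that UCB samples every arm $\Omega(\log t)$ times on every path. Our Proposition~\ref{prop:lower} is a shared-data version of that statement with a direct proof.

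\paragraph{Analyses of index algorithms.}
Two of our devices appear in the analysis of lil'UCB by Jamieson et al.~\cite{lil}. One is to treat the confidence level as a random variable. The other is to bound the sample count of the pulled arm by a multiple of that of a better arm. Allowing a fixed slack, so that a union bound over all sample sizes converges, follows Lattimore and Szepesv\'ari~\cite[Chapters 8 and 10]{ls}, and $e^Z$ plays the role of the random time in their analysis of KL-UCB. Krishnamurthy~\cite{krishnamurthy} reduces the logarithmic regret of several optimistic algorithms, each running alone, to one concentration event. Our contribution is to combine such devices so that one inequality covers greedy and optimistic choices under data sharing.

\section{Problem formulation}

\subsection{Stochastic multi-armed bandit}

There are $K\ge2$ arms. Arm $k$ yields independent rewards from a distribution on $[0,1]$ with mean $\mu_k$. The best arm is unique, and we label it arm $1$. We write
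\[
\Delta:=\min_{k\ne1}(\mu_1-\mu_k)\in(0,1],\qquad \kappa:=\frac{36K}{\Delta^2}.
\]
An algorithm $\A$ pulls one arm per timestep and does not know the horizon $T$ (it is ``anytime''). Its regret $R_T(\A)$ is $T\mu_1$ minus its total reward over the first $T$ timesteps.

\subsection{Bandit algorithms under data sharing}

In a \emph{joint run}, two algorithms each choose an arm at every timestep from a common history, and both rewards then enter that history. In an \emph{individual run} there is only one algorithm. Let $N_{k,t}$ be the number of samples of arm $k$ in the history before timestep $t$, and let $\widehat\mu_{k,t}$ be their average. The size of the history is $n_t=2(t-1)$ in a joint run and $n_t=t-1$ in an individual run.

\subsection{Comparing two algorithms by their regrets}

The GTE is $\E[R_{2T}(\A_1)]-\E[R_{2T}(\A_2)]$, computed from two individual runs. The experiment estimates it by $R_T(\A_1)-R_T(\A_2)$, computed from one joint run. Each statement below specifies the run to which its regrets refer.

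Constants in $O$, $\Omega$ and $\Theta$ may depend on $K$, the gaps and the algorithms' parameters. The rates are understood for all sufficiently large $T$, as they must be, since $\log 1=0$ and the first pull may be optimal.

\section{Two regimes: sign violation and sign preservation}

\subsection{Preliminaries on classic bandit algorithms}

For $\alpha\in[0,1]$ and $x\ge1$, let
\[
f_\alpha(x):=\int_1^x u^{\alpha-1}\,du=
\begin{cases}\log x&\text{if }\alpha=0,\\ (x^\alpha-1)/\alpha&\text{if }\alpha>0,\end{cases}
\qquad
r_\alpha(T):=\begin{cases}\log T&\text{if }\alpha=0,\\ T^\alpha&\text{if }\alpha>0.\end{cases}
\]
The integral shows that $f_\alpha$ is increasing and that $f_\alpha(x)\ge\log x$.

An \emph{index step of width $w\ge0$} pulls an arm that maximizes the index $\widehat\mu_{k,t}+\sqrt{w/N_{k,t}}$, with arbitrary tie-breaking. Each of the three \emph{classic} algorithms of~\cite{lww} pulls an unsampled arm whenever there is one. Otherwise it acts as follows.
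\begin{enumerate}
\item The \textbf{greedy} algorithm $\grd$ takes an index step of width $w_t=0$.
\item The \textbf{$\epsilon$-greedy} algorithm $\egrd_{\alpha,C}$ takes an \emph{exploration step}, pulling a uniformly random arm, with probability $\epsilon_t=\min\{1,C/n_t^{1-\alpha}\}$, independently of the past. Otherwise it takes an index step of width $w_t=0$.
\item The \textbf{UCB} algorithm $\ucb_\alpha$ takes an index step of width $w_t=2f_\alpha(n_t)$.
\end{enumerate}

\subsection{A general observation}

By an \emph{explorer} we mean $\ucb_\alpha$, or $\egrd_{\alpha,C}$ with $C\ge32K/\Delta^2$. Define the \emph{rate} $\rho_\A(T)$ of a classic algorithm $\A$ to be $1$ for greedy and $r_\alpha(T)$ for the other two.

\begin{proposition}\label{prop:general}
Consider an individual or joint run that contains an explorer.
\begin{enumerate}[label=(\roman*)]
\item Every classic algorithm $\A$ in the run satisfies $\E[R_T(\A)]=O(\rho_\A(T))$.
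\item For every explorer $\A$ in the run, the expected regrets of the algorithms in the run sum to $\Omega(\rho_\A(T))$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:general}. It follows that in a joint run the algorithm with the smaller rate wins. The two regimes differ only in whether that algorithm is also the better one alone.

\subsection{Sign violation}

Our theorems carry the same numbers as in~\cite{lww}. The first two pair greedy with an explorer.

\begin{theorem}\label{thm:egreedy}
Let $\alpha\in[0,1]$ and $C\ge32K/\Delta^2$. In the joint run of $\grd$ and $\egrd_{\alpha,C}$,
\[
\E[R_T(\grd)]=O(1),\qquad \E[R_T(\egrd_{\alpha,C})]=\Theta(r_\alpha(T)).
\]
\end{theorem}

\begin{theorem}\label{thm:ucb}
Let $\alpha\in[0,1]$. In the joint run of $\grd$ and $\ucb_\alpha$,
\[
\E[R_T(\grd)]\le K+1+\kappa+6\kappa\log(1+\kappa),\qquad \E[R_T(\ucb_\alpha)]=\Theta(r_\alpha(T)).
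\]
\end{theorem}

Both are proved in Appendix~\ref{app:pairs}. The original Theorem~\ref{thm:egreedy} assumes in addition that $C\ge80K$. The original proof of Theorem~\ref{thm:ucb} needs certain sample thresholds of order $T^\alpha$ to sum to less than $T/2$, which fails at $\alpha=1$. Our argument treats all $\alpha$ alike.

For large $T$, the experiment thus favors greedy in expectation. To see that this can be the wrong verdict, take Bernoulli arms with means in $(0,1)$. With positive probability the first rewards of arms $1$ and $2$ are $0$ and $1$, respectively, and then greedy alone never returns to arm $1$. Its regret is therefore linear, while an explorer with $\alpha<1$ has sublinear regret alone by Proposition~\ref{prop:general}.

The next theorem allows an arbitrary partner.

\begin{theorem}\label{thm:general}
Run $\grd$ jointly with any anytime algorithm $\A$, and let $N_{1,t}(\A)$ count the pulls of arm $1$ by $\A$ before timestep $t$. Suppose that for some $c>0$,
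\[
\Prob\Big(N_{1,t}(\A)\le\frac{4\log t}{\Delta^2}\Big)\le\frac{c}{t^2}\qquad\text{for all }t\ge1.
\]
Then $\E[R_T(\grd)]<K+c+\kappa+2\kappa\log(1+\kappa)$ for all $T\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:partner}.

\subsection{Sign preservation}

\begin{theorem}\label{thm:preserve}
Let $0\le\alpha_1<\alpha_2\le1$ and $C\ge32K/\Delta^2$, and let $\A_i\in\{\egrd_{\alpha_i,C},\ucb_{\alpha_i}\}$ for $i=1,2$. In the joint run of $\A_1$ and $\A_2$,
\[
\E[R_T(\A_1)]=O(r_{\alpha_1}(T)),\qquad \E[R_T(\A_2)]=\Theta(T^{\alpha_2}).
\]
\end{theorem}

This is proved together with Theorems~\ref{thm:egreedy} and~\ref{thm:ucb} in Appendix~\ref{app:pairs}. The original statement assumes in addition that $C\ge120K$. By Proposition~\ref{prop:general}, $\A_i$ alone has expected regret $\Theta(r_{\alpha_i}(T))$. Hence the GTE and its expected estimate are both $-\Theta(T^{\alpha_2})$.

\section{Discussion}

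In our upper bounds, the partner of an algorithm enters only through the number of starved timesteps. Once that number has finite expectation, each algorithm pays for its own exploration and a constant more. Both regimes follow from this.

\paragraph{Limitations.}
Our constants use only the minimum gap and are not optimized. We do not treat the further results of~\cite{lww} on ramp-up experiments and EXP3.

\paragraph{Open problems.}
Proposition~\ref{prop:upper} below gives greedy bounded regret next to any partner for which the expected number of starved timesteps is finite. It would be useful to know which versions of Thompson sampling have this property. The question in~\cite{lww} of sign preservation for general algorithms with sublinear regret is not addressed by our argument, which relies on the index form.

\appendix

\section{Proofs}

\subsection{Preliminaries}

\subsubsection{Notation and counting}

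Draw an infinite i.i.d.\ sequence of rewards for each arm in advance, and let each pull reveal the next entry for that arm. If $\overline X_{k,s}$ is the average of the first $s$ entries for arm $k$, then $\widehat\mu_{k,t}=\overline X_{k,N_{k,t}}$. Let $M_T(\A)$ be the number of suboptimal pulls by $\A$ in the first $T$ timesteps. Each costs between $\Delta$ and $1$ in expectation, so
\begin{equation}\label{eq:regret}
\Delta\,\E[M_T(\A)]\le\E[R_T(\A)]\le\E[M_T(\A)].
\end{equation}
Every run we consider contains a classic algorithm. Hence $N_{k,t}\ge1$ for all $k$ and all $t>K$.

\begin{fact}\label{fact:count}
On every sample path and for every real $m\ge0$, there are at most $Km$ timesteps $t>K$ at which a given algorithm pulls an arm $k$ with $N_{k,t}\le m$.
\end{fact}

\begin{proof}
A pull increases the count of the pulled arm. So these timesteps give distinct pairs $(k,N_{k,t})$ in $\{1,\dots,K\}\times\{1,\dots,\lfloor m\rfloor\}$.
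\end{proof}

\subsubsection{The concentration inequality}

Let $Z:=\sup_{k,\,s\ge1}s\,\big(\max\{|\overline X_{k,s}-\mu_k|-\Delta/6,\,0\}\big)^2$, so that
\begin{equation}\label{eq:envelope}
|\overline X_{k,s}-\mu_k|\le\frac\Delta6+\sqrt{\frac Zs}\qquad\text{for all $k$ and all $s\ge1$.}
\end{equation}
Hoeffding's inequality~\cite{hoeffding} states that $\Prob(|\overline X_{k,s}-\mu_k|>x)\le2e^{-2sx^2}$ for $x\ge0$. Take $x=\Delta/6+\sqrt{z/s}$, for which $x^2\ge\Delta^2/36+z/s$. A union bound gives, for every $z\ge0$,
\begin{equation}\label{eq:tail}
\Prob(Z>z)\le2Ke^{-2z}\sum_{s\ge1}e^{-s\Delta^2/18}\le\kappa e^{-2z}.
\end{equation}
By integration and then Jensen's inequality,
\begin{equation}\label{eq:moments}
\E[e^Z]=1+\int_0^\infty e^z\,\Prob(Z>z)\,dz\le1+\kappa,\qquad \E[Z]\le\log(1+\kappa).
\end{equation}

Suppose that an index step of width $w$ pulls an arm $k\ne1$ at a timestep $t>K$. Then the index of arm $k$ is at least that of arm $1$. Applying~\eqref{eq:envelope} to both arms and using $\mu_1-\mu_k\ge\Delta$, we obtain
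\begin{equation}\label{eq:key}
\frac{2\Delta}{3}+\frac{\sqrt w-\sqrt Z}{\sqrt{N_{1,t}}}\;\le\;\frac{\sqrt w+\sqrt Z}{\sqrt{N_{k,t}}}.
\end{equation}

\subsubsection{Properties under data sharing}

Call a timestep $t>K$ \emph{starved} if $N_{1,t}<4Z/\Delta^2$, and let $B$ be the number of starved timesteps in the whole infinite run. The following three properties hold for individual runs and for joint runs with any partner. They are proved in Appendix~\ref{app:properties}.

\begin{proposition}\label{prop:upper}
Let $\A$ be a classic algorithm in the run, with widths $w_t$. Let $U_T$ be its number of exploration steps at timesteps $K<t\le T$, which is zero for greedy and UCB. Then for $T>K$,
\[
M_T(\A)\le K+B+U_T+2\kappa(w_T+Z).
\]
\end{proposition}

\begin{proposition}\label{prop:starved}
The expectation of $B$ is finite in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item If $\Prob(N_{1,t}\le4\log t/\Delta^2)\le c/t^2$ for all $t>K$, then $\E[B]<c+\kappa$.
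\item If the run contains $\egrd_{\alpha,C}$ with $C\ge32K/\Delta^2$, then (a) applies with $c=\lceil C\rceil^{8/\Delta^2}$.
\item If the run contains $\ucb_\alpha$, then $B\le e^Z+4\kappa Z$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:lower}
If the run contains $\ucb_\alpha$ and $T\ge2K$, then on every sample path, every arm $j$ satisfies
\[
N_{j,T}\ge\min\Big\{\frac{f_\alpha(T/2)}{2},\ \frac{T-1}{8K}\Big\}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\paragraph{Upper bound.}
Take expectations in Proposition~\ref{prop:upper}. Both $\E[B]$ and $\E[Z]$ are $O(1)$, by Proposition~\ref{prop:starved} and~\eqref{eq:moments}. For greedy, no other term depends on $T$. For UCB, the remaining term is $2\kappa w_T\le4\kappa f_\alpha(2T)=O(r_\alpha(T))$. For $\epsilon$-greedy, it is $\E[U_T]=\sum_{K<t\le T}\epsilon_t=\Theta(r_\alpha(T))$, because $\epsilon_t=\Theta(t^{\alpha-1})$. Now apply~\eqref{eq:regret}.

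\paragraph{Lower bound.}
By~\eqref{eq:regret}, the expected regrets sum to at least $\Delta\,\E[N_{2,T}]$. For UCB, Proposition~\ref{prop:lower} gives $N_{2,T}=\Omega(r_\alpha(T))$. For $\epsilon$-greedy, the exploration steps give $\E[N_{2,T}]\ge\sum_{K<t<T}\epsilon_t/K=\Omega(r_\alpha(T))$.\qed

\subsection{Proof of Theorems~\ref{thm:egreedy}, \ref{thm:ucb} and~\ref{thm:preserve}}\label{app:pairs}

Each theorem pairs a classic algorithm $\A_1$ with an explorer $\A_2$ such that $\rho_{\A_1}=o(\rho_{\A_2})$. Proposition~\ref{prop:general}(i) gives both upper bounds, and part (ii) then gives
\[
\E[R_T(\A_2)]\ge\Omega(\rho_{\A_2}(T))-O(\rho_{\A_1}(T))=\Omega(\rho_{\A_2}(T)).
\]
For the constant in Theorem~\ref{thm:ucb}, Propositions~\ref{prop:upper} and~\ref{prop:starved}(c) give $M_T(\grd)\le K+e^Z+6\kappa Z$, which is trivial for $T\le K$. Now apply~\eqref{eq:regret} and~\eqref{eq:moments}.\qed

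\subsection{Proof of Theorem~\ref{thm:general}}\label{app:partner}

Proposition~\ref{prop:upper} gives $M_T(\grd)\le K+B+2\kappa Z$, which is trivial for $T\le K$. Since $N_{1,t}\ge N_{1,t}(\A)$, Proposition~\ref{prop:starved}(a) gives $\E[B]<c+\kappa$. Now apply~\eqref{eq:regret} and~\eqref{eq:moments}.\qed

\subsection{Proofs of properties under data sharing}\label{app:properties}

\subsubsection{Proof of Proposition~\ref{prop:upper}}

Set aside the first $K$ timesteps, the starved timesteps and the exploration steps. Suppose that $\A$ pulls $k\ne1$ at any other timestep $t\le T$. Then $\sqrt{Z/N_{1,t}}\le\Delta/2$, so the left side of~\eqref{eq:key} is at least $\Delta/6$. Hence
\[
N_{k,t}\le\frac{36(\sqrt{w_t}+\sqrt Z)^2}{\Delta^2}\le\frac{72(w_T+Z)}{\Delta^2}.
\]
By Fact~\ref{fact:count}, there are at most $2\kappa(w_T+Z)$ such timesteps.\qed

\subsubsection{Proof of Proposition~\ref{prop:starved}}

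\paragraph{Part (a).}
If $t$ is starved, then $Z>\log t$ or $N_{1,t}\le4\log t/\Delta^2$. By~\eqref{eq:tail} and the hypothesis, $\E[B]\le\sum_{t>K}(\kappa+c)/t^2<c+\kappa$.

\paragraph{Part (b).}
Let $t_0=\lceil C\rceil>K$. For $i\ge t_0$, let $\xi_i$ indicate that the algorithm takes an exploration step at timestep $i$ and draws arm $1$. The $\xi_i$ are independent, with means $p_i=\epsilon_i/K\ge C/(2Ki)\ge16/(\Delta^2i)$. Also $\E[e^{-\xi_i}]=1-(1-e^{-1})p_i\le e^{-p_i/2}$. Since $N_{1,t}\ge\sum_{t_0\le i<t}\xi_i$ and $\sum_{t_0\le i<t}1/i\ge\log(t/t_0)$, Markov's inequality gives
\[
\Prob\Big(N_{1,t}\le\frac{4\log t}{\Delta^2}\Big)\le t^{4/\Delta^2}\,\E[e^{-N_{1,t}}]\le t^{4/\Delta^2}\Big(\frac{t_0}{t}\Big)^{8/\Delta^2}\le\frac{t_0^{8/\Delta^2}}{t^2}.
\]

\paragraph{Part (c).}
At most $e^Z$ timesteps $t>K$ satisfy $t-1<e^Z$. At any other starved timestep, $w_t\ge2\log(t-1)\ge2Z>0$, and so $\sqrt{w_t}+\sqrt Z\le6(\sqrt{w_t}-\sqrt Z)$. Therefore the arm $k$ pulled by UCB satisfies
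\[
N_{k,t}\le36N_{1,t}<\frac{144Z}{\Delta^2},
\]
where the first inequality follows from~\eqref{eq:key} if $k\ne1$ and is trivial if $k=1$. By Fact~\ref{fact:count}, there are at most $4\kappa Z$ such timesteps. Thus $B\le e^Z+4\kappa Z$, which has finite expectation by~\eqref{eq:moments}.\qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}

Let $m=N_{j,T}$, and suppose that $m\le f_\alpha(T/2)/2$. Consider any of the $\lfloor T/2\rfloor$ timesteps $t\in[T/2+1,T]$. Then $t>K$ and $n_t\ge T/2$, so the UCB index of arm $j$ is at least $b:=\sqrt{w_t/m}\ge2$. Rewards are at most $1$, so the arm $k$ pulled by UCB satisfies
\[
\sqrt{w_t/N_{k,t}}\ge b-1\ge b/2,\qquad\text{that is,}\qquad N_{k,t}\le4m.
\]
Fact~\ref{fact:count} gives $\lfloor T/2\rfloor\le4Km$, and hence $m\ge(T-1)/(8K)$.\qed

\end{document}
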